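# Quadratic Bandits with Irregular Noise: Hessian Dependent Bounds beyond Energy Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian noise, the optimal simple regret for minimizing a quadratic with Hessian $A$ from $T$ function values is asymptotically $(\operatorname{Tr}A^{-1/2})^2/(2T)$. We show that this dependence on the Hessian changes with the noise, and we determine how. For noise with a singularity of order $\beta$, the optimal regret is $(\operatorname{Tr}A^{-\beta/(\beta+2)})^{1+2/\beta}\,T^{-2/\beta}$, up to constants that depend only on the noise. For uniform or exponential noise this is $(\operatorname{Tr}A^{-1/3})^3/T^2$. The lower bound holds for all adaptive algorithms and rests on an uncertainty principle that tolerates infinite Fisher information. The upper bound is attained without knowing $A$. We also characterize the non-asymptotic sample complexity, up to logarithms, for every Hessian and every noise density that is Hölder continuous in Hellinger distance. No symmetry, unimodality, log-concavity or moment condition is needed.

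## 1 Introduction

In zeroth-order optimization, an algorithm learns the objective only through noisy evaluations, so its sample complexity depends on both the curvature and the noise. For quadratics on the unit ball, Yu, Wang, Huang, Lei and Lee [1] refined the worst-case bounds of Shamir [2] to the Hessian-dependent regret $(\operatorname{Tr}A^{-1/2})^2/(2T)$. They explain this formula by *energy allocation*: what an algorithm learns about an eigendirection is governed by the sum of the squared components of its queries in that direction.

Their upper bound holds for all noise of unit variance, while their lower bound assumes Gaussian noise. Many familiar errors are far from Gaussian. Dithered rounding errors are uniform, and random delays are one-sided. Such laws have infinite Fisher information, and a single location parameter can be estimated under them faster than $T^{-1/2}$ [4]. We study two questions.

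- Is the functional $\operatorname{Tr}A^{-1/2}$ dictated by the geometry of the problem? If not, what replaces it for a given noise law?
- Can the resulting bound be attained without knowing the Hessian?

We answer both. First, the exponent in the trace is $\beta/(\beta+2)$, where $\beta$ measures the regularity of the noise and equals $2$ in the Gaussian case. For $\beta<2$, energy no longer determines performance: under uniform noise, two designs with the same energy spectrum can differ in regret by a factor of order $d$. Second, we give a finite-sample formula, tight up to logarithms, under a much weaker assumption on the noise. Third, one Hessian-independent algorithm attains the asymptotic rate for every $A$.

**Related works on irregular noise and Hessian-dependent rates.** Hong, Lee and Yu [3] extend [1] to strongly convex functions with Lipschitz Hessian, again with a Gaussian lower bound. Lin, Martin and Yang [5] use Hellinger information to study non-adaptive designs for irregular models. For regression with uniform errors, Yi and Neykov [6] prove a lower bound through Assouad's lemma. The closest result we know is due to Compton and Schramm [7, Theorem 1.8]. They give a Hellinger-modulus lower bound for i.i.d. standard Gaussian covariates and symmetric unimodal errors, which yields error $\Omega(d/T)$ for uniform noise. Our lower bounds allow adaptive queries, anisotropic losses and multimodal noise.

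Several of our tools have known origins. The Bayesian approach through an uncertainty principle, and the use of two descent steps, follow [1]. Proposition 3.1 is a reverse form of the Brascamp–Lieb variance inequality [9]. Its proof combines the classical integrated Bochner identity with the strong self-concordance estimate for Dikin ellipsoids [10]. The Gaussian hints in Appendix C are in the spirit of Eldan's decompositions [11].

## 2 Problem Formulation and Main Results

Let $\mathcal B$ be the closed unit ball of $\mathbb R^d$. For a positive semidefinite (PSD) matrix $A$, write $\|v\|_A^2=v^\top Av$, and let $\mathcal F(A)$ consist of the functions
$$f(x)=\tfrac12\|x-x_0\|_A^2,\qquad x_0\in\mathcal B .$$
An adaptive, possibly randomized algorithm queries $x_1,\dots,x_T\in\mathcal B$, observes $y_t=f(x_t)+w_t$, and returns $\hat x\in\mathcal B$. The $w_t$ are i.i.d. with a known density $p$. The minimax simple regret is
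$$\mathfrak R(T;A)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F(A)}\mathbb E f(\hat x).$$
Negative powers of $A$ are taken on its range. We measure the regularity of the noise by
$$h(s)=\int\big(\sqrt{p(w-s)}-\sqrt{p(w)}\big)^2dw,\qquad \psi(r)=\sup_{|s|\le r}h(s).$$

**Definition 2.1.** The noise has *order* $\beta\in(0,2]$ if the following hold for some constant $K$.

- **(N1)** $K^{-1}\min\{1,|s|\}^\beta\le h(s)\le K|s|^\beta$ for all $s$.
- **(N2)** On an open set $O$ of full probability, $p=e^{-V}$ with $V\in C^2$, and there is a $C^2$ function $\ell:O\to(0,1]$ such that
$$|\ell'|\le1,\qquad \ell\le\operatorname{dist}(\cdot,O^c),\qquad V''\le\ell^{-2},\qquad \mathbb E\frac{r^2}{r^2+\ell(w)^2}\le Kr^\beta\ \text{ for all }r>0 .$$

One may think of $\ell(w)$ as the distance from $w$ to the nearest singularity of $p$. For $\beta<2$, the last inequality follows from $\mathbb P[\ell(w)\le u]=O(u^\beta)$.

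Gaussian noise has order $2$, with $\ell$ constant. Uniform, exponential, Pareto, truncated Gaussian and finite histogram densities have order $1$. Gamma densities of shape $\beta<2$, and beta densities with smaller parameter $\beta<2$, have order $\beta$. For these, (N1) is classical [4, Chapters V–VI]. For (N2), take $\ell$ to be a small multiple of $(w-a)(b-w)$ on each interval of smoothness $(a,b)$, and of $(w-a)/(1+w-a)$ on $(a,\infty)$.

Our first result gives the asymptotic regret.

**Theorem 2.2.** *Let the noise have order $\beta$, and put $\gamma=\beta/(\beta+2)$. There are $c,C>0$, depending only on $p$, such that for every $d$ and every PSD matrix $A$,*
$$c\,(\operatorname{Tr}A^{-\gamma})^{1/\gamma}\le\liminf_{T\to\infty}T^{2/\beta}\,\mathfrak R(T;A)\le\limsup_{T\to\infty}T^{2/\beta}\,\mathfrak R(T;A)\le C\,(\operatorname{Tr}A^{-\gamma})^{1/\gamma}.$$

The proof is in Section 3. The next theorem, proved in Appendix C, covers all sample sizes and far more noise laws.

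**Theorem 2.3.** *Assume only that $h(s)\le K|s|^\alpha$ for all $s$, for some $K,\alpha>0$. Let $A$ be PSD and $0<\epsilon\le\|A\|$. Let $\mu_1\le\dots\le\mu_m$ be the eigenvalues of $A$ that are at least $\epsilon$, and put*
$$\Gamma=\max_{k\le m}\frac{k}{\psi\big(\sqrt{\epsilon\mu_k/k}\big)},\qquad L=\log\big(3+\Gamma+\|A\|+1/\epsilon\big).$$
*There are $c,C>0$, depending only on $K$ and $\alpha$, such that*
$$\mathfrak R(T;A)\ge\epsilon/8\ \text{ if }T\le c\,\Gamma/L,\qquad\qquad \mathfrak R(T;A)\le3\epsilon\ \text{ if }T\ge C\,\Gamma L^3 .$$

**Remark 2.4.** Every density of bounded variation satisfies this assumption with $\alpha=1$. As an example, suppose (N1) holds and the eigenvalues are $k^{-a}$, with $d$ large enough in terms of $T$. Then $\Gamma\asymp\epsilon^{-\beta-(\beta+2)/(2a)}$, so the regret is $T^{-2a/(2a\beta+\beta+2)}$ up to logarithms. We do not know whether Theorem 2.2 holds under (N1) alone, and we do not identify its leading constant.

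Finally, the Hessian need not be known. We prove this in Section 4.

**Theorem 2.5.** *For noise of order $\beta$, there is an algorithm that does not depend on $A$ and satisfies, for every PSD matrix $A$,*
$$\limsup_{T\to\infty}T^{2/\beta}\sup_{f\in\mathcal F(A)}\mathbb Ef(\hat x)\le C\,(\operatorname{Tr}A^{-\gamma})^{1/\gamma},$$
*where $C$ depends only on $p$. If the support of $p$ has a left endpoint $w_-$ with $\mathbb P[w\le w_-+s]\asymp s^\beta$ as $s\downarrow0$, the algorithm need not know $p$ or $\beta$ either.*

We use two standard facts throughout.

- **(F1)** Nearest-point projection onto a compact convex set, in any seminorm $\|\cdot\|_M$, does not increase the distance to any point of that set [1, Appendix A].
- **(F2)** If the noiseless responses of two models differ by at most $\eta$ at every query, then the laws of an algorithm's first $T$ observations are within total variation $\sqrt{T\psi(\eta)}$. Indeed, integrating out the observations from last to first shows that the Hellinger affinity is at least $(1-\psi(\eta)/2)^T$.

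## 3 Proof of Theorem 2.2

The two lower-bound methods of [1] fall short when $\beta<2$. The Fisher information is infinite. Testing one coordinate at a time also loses: for $A=I$ and queries with entries $\pm d^{-1/2}$, it gives only $d^2T^{-2/\beta}$, whereas the answer is $d^{1+2/\beta}T^{-2/\beta}$. Such a test reveals the other coordinates, whose uncertainty would otherwise blur the singularity of the noise.

We first prove a lower bound for a linear model that retains this effect. We then give the matching algorithm, and finally transfer the lower bound to quadratics.

Only projections onto the range of $A$ matter, so in this section we assume $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. Put $S=\operatorname{Tr}A^{-\gamma}$, $\theta=-Ax_0$ and $\hat\theta=-A\hat x$. Then
$$f(x)=\tfrac12\|x\|_A^2+\langle x,\theta\rangle+\tfrac12\|\theta\|_{A^{-1}}^2,\qquad f(\hat x)=\tfrac12\|\hat\theta-\theta\|_{A^{-1}}^2. \tag{1}$$
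Note that $2\gamma/\beta-1=-\gamma$ and $1+2/\beta=1/\gamma$.

### 3.1 Proof of the Lower Bound for a Linear Model

In this subsection the observations are $y_t=\langle x_t,\theta\rangle+w_t$, with adaptive $x_t\in\mathcal B$. The usual uncertainty principle bounds a variance by the inverse of an expected information. The following version uses an expected inverse instead. It is proved in Appendix A.

**Proposition 3.1 (Uncertainty Principle).** *Assume (N2). Fix $r>0$, vectors $\theta^0,x_1,\dots,x_T\in\mathbb R^n$ and reals $y_1,\dots,y_T$, and write $w_t(\theta)=y_t-\langle x_t,\theta\rangle$. Let $\nu$ be a probability measure with finite second moments and density proportional to*
$$e^{-\|\theta-\theta^0\|^2/(2r^2)}\prod_t p(w_t(\theta))\quad\text{on}\quad\Omega=\{\theta: w_t(\theta)\in O\text{ for all }t\}.$$
*Then*
$$\operatorname{Cov}(\nu)\succeq\frac15\,\mathbb E_\nu\big[J(\theta)^{-1}\big],\qquad\text{where }J(\theta)=\frac I{r^2}+\sum_t\frac{x_tx_t^\top}{\ell(w_t(\theta))^2}.$$

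Fix $r_1\ge\dots\ge r_d>0$, draw $\theta\sim N(0,r_1^2I)$, and run any algorithm. Define
$$\Pi=\sum_{t\le T}\frac{x_tx_t^\top}{\ell(w_t)^2},\qquad g_k=\Big(\big(I+r_k^2\,\Pi_{[k]}\big)^{-1}\Big)_{kk},$$
where the subscript $[k]$ denotes restriction to the first $k$ coordinates. We claim that
$$\mathbb E(\hat\theta_k-\theta_k)^2\ge\tfrac15r_k^2\,\mathbb Eg_k\qquad\text{for every }k. \tag{2}$$

To see this, write $\theta=\theta^0+r_k(Z_1,\dots,Z_k,0,\dots,0)$, where the $Z_i$ are independent standard Gaussians and $\theta^0$ is an independent Gaussian vector. This is possible because $r_k\le r_1$. Condition on $\theta^0$, the algorithm's random seed and the observations. Each query is a function of the seed and earlier observations, so the posterior of $\theta_{[k]}$ has the form in Proposition 3.1 with $r=r_k$. At the true parameter, $J=r_k^{-2}I+\Pi_{[k]}$. Averaging the proposition gives (2).

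The algorithm never sees $\theta^0$, so all $d$ inequalities concern the same random matrix $\Pi$. They are linked by the next proposition, which takes the place of the bound on total energy in [1].

**Proposition 3.2 (Allocation Inequality).** *For every algorithm,*
$$\sum_{k=1}^d r_k^{-\beta}\,\mathbb E[1-g_k]\le\frac{2K}{\beta}\,T .$$

*Proof.* Before any query, every $g_k$ equals $1$. It suffices to show that each query decreases $\sum_kr_k^{-\beta}g_k$ by at most $2K/\beta$ in conditional expectation.

Condition on $\theta$, the seed and the earlier noises. Let $\Pi$ be the current matrix and $x$ the next query, and put
$$M_k=I+r_k^2\Pi_{[k]},\qquad q_k=x_{[k]}^\top M_k^{-1}x_{[k]},\qquad z_k=\big(M_k^{-1}x_{[k]}\big)_k,\qquad q_0=0 .$$
The Schur complement formula gives
$$q_k=x_{[k-1]}^\top\big(I+r_k^2\Pi_{[k-1]}\big)^{-1}x_{[k-1]}+\frac{z_k^2}{(M_k^{-1})_{kk}}\ \ge\ q_{k-1}+z_k^2, \tag{3}$$
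because $r_k\le r_{k-1}$ and $M_k\succeq I$. In particular, $0\le q_1\le\dots\le q_d\le1$.

By the Sherman–Morrison formula, the query decreases $g_k$ by $r_k^2z_k^2/(\ell(w)^2+r_k^2q_k)$, where $w$ is the fresh noise. This vanishes if $q_k=0$. Otherwise, by (N2), its expectation is
$$\frac{z_k^2}{q_k}\,\mathbb E\frac{r_k^2q_k}{r_k^2q_k+\ell(w)^2}\le Kr_k^\beta z_k^2\,q_k^{\beta/2-1}.$$
Multiply by $r_k^{-\beta}$ and sum over $k$. By (3) and $\beta\le2$, the result is at most
$$K\sum_{k:\,q_k>0}(q_k-q_{k-1})\,q_k^{\beta/2-1}\le K\int_0^1u^{\beta/2-1}du=\frac{2K}\beta .\qquad\square$$

Now choose
$$r_k^{-\beta}=\frac{4KT}{\beta}\cdot\frac{\lambda_k^{-\gamma}}S ,$$
which makes $r_k$ non-increasing in $k$. Proposition 3.2 gives $\sum_k\lambda_k^{-\gamma}\,\mathbb Eg_k\ge S/2$. Since $r_k^2/\lambda_k=(\beta S/(4KT))^{2/\beta}\lambda_k^{-\gamma}$, inequality (2) yields
$$\mathbb E\,\tfrac12\|\hat\theta-\theta\|_{A^{-1}}^2\ \ge\ \frac1{20}\Big(\frac\beta{4K}\Big)^{2/\beta}S^{1/\gamma}\,T^{-2/\beta}. \tag{4}$$

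### 3.2 Proof of the Upper Bound

The choice of $r_k$ suggests spending a fraction $\lambda_k^{-\gamma}/S$ of the queries on the $k$th eigendirection alone. We need a scalar estimator, whose existence is classical (see Appendix B).

**Proposition 3.3.** *Under (N1), there is an estimator $\hat a$, based on $n$ observations $a+w_i$, such that for all $a\in\mathbb R$ and $0<s\le1$,*
$$\mathbb P\big[|\hat a-a|>s\big]\le Ce^{-cns^\beta}.$$
*Consequently $\mathbb E\min\{1,|\hat a-a|\}^2\le Cn^{-2/\beta}$. The constants depend only on $p$.*

Estimate each of $f(e_k)$ and $f(-e_k)$ from $n_k=\lfloor T\lambda_k^{-\gamma}/(2S)\rfloor$ samples. By (1), half their difference is an estimate $\tilde\theta_k$ of $\theta_k$. Return the projection of $-A^{-1}\tilde\theta$ onto $\mathcal B$ in $\|\cdot\|_A$.

The probability that some estimate errs by more than $1$ is exponentially small in $T$, and $f\le2\|A\|$ on $\mathcal B$. Hence (F1) gives, uniformly over $\mathcal F(A)$,
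$$\mathbb Ef(\hat x)\le C\sum_k\frac{n_k^{-2/\beta}}{\lambda_k}+o(T^{-2/\beta})\le\big(C'S^{1/\gamma}+o(1)\big)T^{-2/\beta}.$$

### 3.3 Proof of the Lower Bound for Quadratic Functions

It remains to show that the constant term in (1) does not help the algorithm. Let $\Theta=\{\theta:\|\theta\|\le T^{-1/\beta}\log T\}$. For large $T$, every $\theta\in\Theta$ corresponds to some $x_0\in\mathcal B$.

Given an algorithm for $\mathcal F(A)$, run it in the linear model by feeding it $y_t+\frac12\|x_t\|_A^2$. Let $\hat\theta$ be the projection of $-A\hat x$ onto $\Theta$ in $\|\cdot\|_{A^{-1}}$.

For $\theta\in\Theta$, the projection does not increase the loss, and the loss is $O(T^{-2/\beta}\log^2T)$. The simulated responses differ from the true ones by $\frac12\|\theta\|^2_{A^{-1}}=O(T^{-2/\beta}\log^2T)$. By (F2) and (N1), the two transcripts are within total variation $O(T^{-1/2}\log^\beta T)$. So the expected loss in the linear model is at most $\sup_f\mathbb Ef(\hat x)+o(T^{-2/\beta})$.

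For $\theta\notin\Theta$, the loss is $O(\|\theta\|^2)$. The prior is a centered Gaussian with covariance $O(T^{-2/\beta})$, so these parameters contribute $o(T^{-2/\beta})$. Comparing with (4) completes the proof of Theorem 2.2. $\square$

**Remark 3.4 (Energy does not determine regret).** Consider queries $(\pm a_1,\dots,\pm a_d)$ with independent uniform signs, where the $a_k>0$ are fixed and $\sum_k a_k^2\le1$. Such designs realize every positive energy spectrum, including that of Section 3.2.

Change variables to $\theta_k'=\sqrt d\,a_k\theta_k$, so that the queries have entries $\pm d^{-1/2}$. Apply (2) and Proposition 3.2 with every $r_k$ equal to $r=(\beta d/(4KT))^{1/\beta}$. By symmetry, each $\theta_k'$ has Bayes error at least $r^2/10$. By Cauchy–Schwarz and the transfer above, any estimator based on this design has worst-case regret at least
$$(1-o(1))\frac{r^2}{20d}\sum_k\frac1{a_k^2\lambda_k}\ \ge\ c\,d^{2/\beta-1}\,(\operatorname{Tr}A^{-1/2})^2\,T^{-2/\beta}.$$
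When one eigenvalue is far below the others, this exceeds the optimum by a factor of order $d^{2/\beta-1}$.

## 4 Proof of Theorem 2.5

Half of the budget gives rough estimates of the Hessian and the minimizer. The other half is spent on one Newton step, using the allocation of Section 3.2. Errors from the first stage then enter only at second order. In this section $A$ may be singular, and the constants in $O(\cdot)$ may depend on $A$ and $p$, but not on $x_0$ or $T$.

### 4.1 Initial Estimate

Divide $T/2$ samples equally among the points $0$, $\pm e_i$ and $(e_i+e_j)/2$ for $i<j$. Estimate $f$ at each point by Proposition 3.3, and let $\frac12x^\top\hat Ax-\langle\hat b,x\rangle+\hat c$ be the interpolating quadratic.

Keep the eigenpairs $(\hat\lambda_k,\hat e_k)$ of $\hat A$ with $\hat\lambda_k\ge1/\log T$. Let $\hat A_0=\sum_k\hat\lambda_k\hat e_k\hat e_k^\top$, let $E$ be its range, and let $\hat S=\sum_k\hat\lambda_k^{-\gamma}$. Let $u\in E$ be the Euclidean projection of $\hat A_0^{-1}\hat b$ onto $\mathcal B$.

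### 4.2 Newton Stage

For any unit vector $e$,
$$\langle\nabla f(u),e\rangle=2f\big(\tfrac{u+e}2\big)-2f\big(\tfrac{u-e}2\big)-f\big(\tfrac e2\big)+f\big(-\tfrac e2\big),$$
and all four points lie in $\mathcal B$. For $e=\hat e_k$, estimate each of the four values from $n_k=\lfloor T\hat\lambda_k^{-\gamma}/(8\hat S)\rfloor$ fresh samples. This gives $\hat G_k=\langle\nabla f(u),\hat e_k\rangle+\xi_k$, where $\xi_k$ is the estimation error. Put
$$\tilde x=u-\sum_k\hat G_k\,\hat e_k/\hat\lambda_k ,$$
and return the projection $\hat x$ of $\tilde x$ onto $E\cap\mathcal B$ in $\|\cdot\|_{\hat A_0}$.

### 4.3 Regret Analysis

Let $\delta=T^{-2/(3\beta)}$. By Proposition 3.3, $\|\hat A-A\|+\|\hat b-Ax_0\|=O(\delta)$ except with probability $e^{-\Omega(T^{1/3})}$. Since $f$ is bounded on $\mathcal B$, we may condition on a first stage for which this bound holds. For large $T$, Weyl's inequality then gives
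$$\operatorname{rank}\hat A_0=\operatorname{rank}A,\qquad\|\hat A_0-A\|=O(\delta),\qquad\|\hat A_0^{-1}\|=O(1),\qquad\hat S=\operatorname{Tr}A^{-\gamma}+o(1).$$

Replacing $x_0$ by its projection onto the range of $A$ does not change $f$, so assume $x_0=AA^{-1}x_0$. Let $P$ be the orthogonal projection onto $E$, and put $z=Px_0\in E\cap\mathcal B$. We have $\|(I-P)A\|=\|(I-P)(A-\hat A_0)\|=O(\delta)$. Using this twice,
$$\|x_0-z\|=\|(I-P)AA^{-1}x_0\|=O(\delta),\qquad\|A(x_0-z)\|=\|A(I-P)(x_0-z)\|=O(\delta^2).$$
The second bound gives $\|x_0-z\|_A^2=O(\delta^4)$.

Next, $\hat A_0^{-1}\hat b=\hat A_0^{-1}\hat A_0x_0+O(\delta)=z+O(\delta)$, so $\|u-z\|=O(\delta)$ by (F1). Therefore
$$\nabla f(u)=A(u-x_0)=\hat A_0(u-z)+O(\delta^2),\qquad \tilde x=z-\sum_k\xi_k\hat e_k/\hat\lambda_k+O(\delta^2).$$
For large $T$ we have $\|v\|_A^2\le2\|v\|_{\hat A_0}^2$ for all $v\in E$. By (F1),
$$f(\hat x)\le\|\hat x-z\|_A^2+\|z-x_0\|_A^2\le2\|\tilde x-z\|_{\hat A_0}^2+O(\delta^4)\le4\sum_k\frac{\xi_k^2}{\hat\lambda_k}+O(\delta^4).$$
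Since $\delta^4=o(T^{-2/\beta})$, the calculation of Section 3.2 gives $\mathbb Ef(\hat x)\le(C\hat S^{1/\gamma}+o(1))T^{-2/\beta}$. This proves the first claim.

For the second claim, use the sample minimum as the scalar estimator. It estimates $f(x)+w_-$ with the tail bound of Proposition 3.3. The shift $w_-$ cancels in $\hat A$, $\hat b$ and $\hat G_k$.

The order $\beta$ enters the algorithm only through the proportions $\hat\lambda_k^{-\gamma}/\hat S$, which are continuous in $\beta$. To estimate it, take the $n\asymp T$ first-stage samples at the origin, and let $Q$ be the gap between the smallest and the $\lceil\sqrt n\rceil$th smallest. Binomial tail bounds give $Q\asymp n^{-1/(2\beta)}$ except with probability $e^{-\Omega(\sqrt n)}$. Outside this exceptional event, $\hat\beta=\log n/(2\log(1/Q))=\beta+o(1)$. Using $\hat\beta$ in place of $\beta$ changes each $n_k$ by a factor $1+o(1)$. $\square$

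## Appendix A: Proof of Proposition 3.1

Write the density of $\nu$ on the open set $\Omega$ as $e^{-U}$. Since $V''\le\ell^{-2}$, we have $\nabla^2U\preceq J$.

For a compactly supported $C^1$ vector field $X$ on $\Omega$, put $\mathcal SX=\langle\nabla U,X\rangle-\operatorname{div}X$. Integration by parts gives
$$\mathbb E_\nu[\phi\,\mathcal SX]=\mathbb E_\nu\langle\nabla\phi,X\rangle\qquad\text{for all }\phi\in C^1(\Omega). \tag{5}$$
If $X$ is $C^2$, with Jacobian $DX$, direct differentiation shows that
$$\langle\nabla\mathcal SX,X\rangle=X^\top\nabla^2U\,X+\operatorname{Tr}\big[(DX)^2\big]+\mathcal S\big((DX)X\big).$$
The last term has mean zero by (5) with $\phi=1$. Applying (5) with $\phi=\mathcal SX$ therefore gives
$$\mathbb E_\nu(\mathcal SX)^2\le\mathbb E_\nu\Big[\|X\|_J^2+\big\|J^{1/2}(DX)J^{-1/2}\big\|_F^2\Big]. \tag{6}$$

Fix a vector $e$ and let $\Delta=J^{-1}e$, so that $\|\Delta\|_J^2=e^\top J^{-1}e\le r^2\|e\|^2$. Write
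$$\ell_t=\ell(w_t(\theta)),\qquad u_t=J^{-1/2}x_t/\ell_t,\qquad b_t=\ell'(w_t(\theta))\,\langle x_t,\Delta\rangle/\ell_t .$$
Differentiating $J\Delta=e$ gives
$$J^{1/2}(D\Delta)J^{-1/2}=-2\sum_tb_tu_tu_t^\top .$$
Since $\sum_tu_tu_t^\top\preceq I$, the matrix with columns $u_t$ has operator norm at most $1$. The right side thus has Frobenius norm at most $2\|b\|\le2\|\Delta\|_J$.

To obtain compact support, let $\rho(\theta)=\sqrt{1+\|\theta\|^2}-\sum_t\log\ell_t$. Its sublevel sets are compact subsets of $\Omega$, because $\ell\le\min\{1,\operatorname{dist}(\cdot,O^c)\}$. Also $\|\nabla\rho\|_{J^{-1}}\le r+T$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and put $X_N=\chi(\rho/N)\Delta$. Then, uniformly on $\Omega$,
$$\big\|J^{1/2}(DX_N)J^{-1/2}\big\|_F\le\big(2+O(1/N)\big)\|\Delta\|_J .$$
Apply (5) with $\phi=\langle e,\theta-\mathbb E_\nu\theta\rangle$, then Cauchy–Schwarz and (6):
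$$\Big(\mathbb E_\nu\big[\chi(\rho/N)\,e^\top J^{-1}e\big]\Big)^2\le\operatorname{Var}_\nu\langle e,\theta\rangle\cdot\big(5+O(1/N)\big)\,\mathbb E_\nu\big[e^\top J^{-1}e\big].$$
Letting $N\to\infty$ proves the proposition. $\square$

## Appendix B: Proof of Proposition 3.3

Write $d_H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. We use the Le Cam–Birgé theorem [8, Chapter 32] in the following form. Suppose every Hellinger ball in a family of densities is covered by $e^D$ balls of half its radius, where $D\ge1$. Then there is an estimator $\hat q$ in the family, based on $n$ i.i.d. samples, such that
$$\mathbb P_q\big[n\,d_H^2(\hat q,q)\ge C(D+z)\big]\le e^{-z}$$
for every $q$ in the family and every $z\ge0$, with $C$ absolute.

Choose $R$ with $\mathbb P[|w|\le R]\ge3/4$. The median $\tilde a$ of the first half of the sample is within $R$ of $a$, except with probability $Ce^{-cn}$. On the family of shifts in $[\tilde a-R,\tilde a+R]$, condition (N1) gives $d_H^2\asymp|a'-a''|^\beta$. So the covering condition holds with $D$ depending only on $p$. Applying the theorem to the second half of the sample gives the tail bound, and integrating it gives the moment bound. $\square$

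## Appendix C: Proof of Theorem 2.3

The triangle inequality for $d_H$ gives
$$h(s)\le(1+|s|/r)^2\,\psi(r)\qquad\text{for all }s\text{ and all }r>0. \tag{7}$$
Since $h(s)\to2$ as $s\to\infty$, it follows that $\psi(r)>0$. Since $\psi\le2$, we also have $m\le2\Gamma$.

Put $\Lambda=C_1L$ and $\eta=e^{-\Lambda}$. Every smallness requirement on $\eta$ below holds once $C_1$ is large enough in terms of $K$ and $\alpha$. Let $e_j$ be the eigenvector belonging to $\mu_j$.

### C.1 The lower bound

**Hard instances.** Let $k$ attain the maximum in $\Gamma$, and put $r=\sqrt{\epsilon\mu_k/k}$, so that $\psi(r)=k/\Gamma$. Draw $\sigma$ uniformly from $\{\pm1\}^k$, and let
$$x_0=-\sum_{j\le k}\sigma_j\sqrt{\epsilon/(k\mu_j)}\;e_j\in\mathcal B .$$
Then $f(x_t)=\frac12\|x_t\|_A^2+\frac\epsilon2+\langle a_t,\sigma\rangle$, where $a_t$ is a known function of $x_t$ with $\|a_t\|\le r$. Thus the algorithm observes $\langle a_t,\sigma\rangle+w_t$, and $|\langle a_t,\sigma\rangle|\le\|A\|$.

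Rescaling and clipping the coordinates of $\hat x$ gives $\hat\sigma\in[-1,1]^k$ with
$$f(\hat x)\ge\frac\epsilon{2k}\|\hat\sigma-\sigma\|^2 .$$

Let $[\,\cdot\,]$ denote rounding to $\eta\mathbb Z$, and consider the *rounded model*, whose observations are $[\langle a_t,\sigma\rangle]+w_t$. We may assume $\eta\le r$, $T\le\Gamma$ and $\Gamma\psi(\eta)\le2^{-10}$. By (F2), rounding changes $\mathbb E\|\hat\sigma-\sigma\|^2$ by at most $k/8$. It therefore suffices to prove $\mathbb E\|\hat\sigma-\sigma\|^2\ge k/2$ in the rounded model.

**Information in one observation.** We claim that every random variable $Z$ with $|Z|\le\|A\|$ satisfies
$$I\big([Z];[Z]+w\big)\le CL\,\psi(r)\big(1+\operatorname{Var}(Z)/r^2\big). \tag{8}$$
The variable $[Z]$ takes at most $M=2\|A\|/\eta+3$ values $s$, with probabilities $\pi_s$. Let $p_s=p(\cdot-s)$ and $\bar p=\sum_s\pi_sp_s$. The standard inequality $\mathrm{KL}(q\,\|\,q')\le(2+\log\|q/q'\|_\infty)\,d_H^2(q,q')$ [12] bounds the information by
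$$\sum_s\pi_s\big(2+\log(1/\pi_s)\big)\,d_H^2(p_s,\bar p).$$
Since $\pi(2+\log(1/\pi))\le2\sqrt\pi$, the terms with $\pi_s<(\psi(r)/(4M))^2$ contribute at most $\psi(r)$ in total. In every other term the logarithm is $O(L)$. Finally, let $Z'$ be an independent copy of $Z$. Convexity of $d_H^2$ and (7) give
$$\sum_s\pi_s\,d_H^2(p_s,\bar p)\le\mathbb E\,h\big([Z]-[Z']\big)\le\psi(r)\,\mathbb E\big(2+|Z-Z'|/r\big)^2 .$$
This proves (8).

**Controlling adaptivity.** An adaptive algorithm could choose a direction of large posterior variance, where (8) is weak. We handle this by adding hints to the history, which the algorithm ignores.

Just before observation $t$, let $v_t$ be the variance of $\langle a_t,\sigma\rangle/r$ given the seed, the earlier observations and the earlier hints. If $v_t>5$, add the hint $\langle a_t,\sigma\rangle/r+N(0,1)$, with independent Gaussian noise. After a hint, the conditional variance has mean at most $1$. So in either case (8) applies with expected variance at most $5r^2$.

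By the chain rule, the information about $\sigma$ in the full history is $I_{\rm obs}+I_{\rm hint}$, where the two terms collect the contributions of observations and hints. We have just shown that
$$I_{\rm obs}\le CLT\psi(r)=CLTk/\Gamma .$$

Let $\bar\sigma$ be the posterior mean of $\sigma$. It is a martingale that starts at $0$. Let $W$ be the final value of $\mathbb E\|\bar\sigma\|^2$. A hint carries information at most $\frac12\log(1+v_t)$. Since $\|a_t/r\|\le1$, it increases $\|\bar\sigma\|^2$ by at least $v_t-1$ in conditional expectation. As $v-1\ge2\log(1+v)$ for $v\ge5$, we obtain
$$W\ge4I_{\rm hint}.$$

On the other hand, $\mathbb Ee^{\langle b,\sigma\rangle}\le e^{\|b\|^2/2}$ under the prior. Hence any distribution with mean $\bar\sigma$ has divergence at least $\|\bar\sigma\|^2/2$ from the prior, and
$$W\le2(I_{\rm obs}+I_{\rm hint})\le2I_{\rm obs}+W/2 .$$
Thus $W\le4I_{\rm obs}\le k/2$ when $T\le c\Gamma/L$. It follows that $\mathbb E\|\hat\sigma-\sigma\|^2\ge k-W\ge k/2$, as required.

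### C.2 The upper bound

Let $\kappa=\sum_{k\le m}1/k=O(L)$, and put
$$s_k=\sqrt{\epsilon\mu_k/(k\kappa)},\qquad n_k=\lceil64\Lambda/\psi(s_k)\rceil .$$
By (7), $\psi(s_k)\ge k/(4\kappa\Gamma)$, so $\sum_kn_k=O(\Gamma L^3)$.

For each $k\le m$, make $n_k$ queries $\zeta e_k$, with each $\zeta$ independent and uniform on $[-1,1]$. After subtracting $\mu_k\zeta^2/2$, the observation is $b+\zeta\theta_k+w$, where $b=\frac12\|x_0\|_A^2$ and $\theta_k=-\mu_k\langle x_0,e_k\rangle$. Estimate $(b,\theta_k)$ by maximum likelihood over the roundings of $[-\|A\|,\|A\|]^2$ to $\eta\mathbb Z^2$. This grid has at most $e^{3\Lambda}$ points.

Suppose first that the true pair lies on the grid. Consider another pair that differs from it by $(a,\Delta)$, with $|\Delta|\ge s_k$. The squared Hellinger distance between the two laws of a query and its observation is the average $\bar h$ of $h$ over $[a-|\Delta|,a+|\Delta|]$. For $0\le s\le s_k$, average the inequality $h(s)\le2h(u)+2h(u+s)$ over $u\in[a-|\Delta|,a]$. This gives $\psi(s_k)\le8\bar h$.

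By Markov's inequality for the square root of the likelihood ratio, the wrong pair has likelihood at least that of the truth with probability at most $(1-\bar h/2)^{n_k}\le e^{-4\Lambda}$. A union bound over the grid shows that $|\hat\theta_k-\theta_k|<s_k$ except with probability $e^{-\Lambda}$.

For a general true pair, round it to the grid and apply (F2). Since $\eta\le s_k$, we have $|\hat\theta_k-\theta_k|\le2s_k$ for all $k\le m$, except with probability
$$\sum_{k\le m}\Big(e^{-\Lambda}+\sqrt{n_kK\eta^\alpha}\Big)\le\frac\epsilon{4\|A\|}.$$
The last inequality holds for large $C_1$, because $n_k$ grows only linearly in $C_1$.

Return the projection of $-\sum_{k\le m}\hat\theta_ke_k/\mu_k$ onto $\mathcal B\cap\operatorname{span}(e_1,\dots,e_m)$ in $\|\cdot\|_A$. The eigenvalues below $\epsilon$ contribute at most $\epsilon/2$ to the regret. By (F1),
$$\mathbb Ef(\hat x)\le\frac12\sum_{k\le m}\frac{4s_k^2}{\mu_k}+\frac\epsilon2+2\|A\|\cdot\frac\epsilon{4\|A\|}=3\epsilon .\qquad\square$$
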